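# THE PRECISION NEEDED FOR SYSTEMS OF k CONVEX QUADRATIC INEQUALITIES

Claude

*Autonomous unpublished manuscript*

FOR EVERY fixed $k\geqslant2$, systems of $k$ strictly convex quadratic inequalities of input length $L$ are constructed which are inconsistent but can be satisfied with error $2^{-\Omega(L^k)}$, and also strictly consistent systems whose rational solutions all have $\Omega(L^k)$ digits. In both cases the exponent $k$ is shown to be exact.

We study the system

$$\begin{gathered}f_j(x)=\tfrac12(x,C_jx)+(d_j,x)+e_j\leqslant0,\qquad j=1,\ldots,k,\\ (A_i,x)\leqslant b_i,\qquad i=1,\ldots,m,\qquad x\in R^n.\end{gathered}\tag{1}$$

All the data are integers, the $C_j$ are symmetric and positive semidefinite, and $m=0$ is allowed. Its input length is

$$L=n+m+\sum_a\log_2(|a|+1),$$

where $a$ runs over the entries of the data. Up to a constant factor this is the length used by Kozlov, Tarasov and Khachiyan [1], provided that no variable or inequality is void. As in [1], we introduce the error

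$$\theta(x)=\max_{i,j}\{0,\ f_j(x),\ (A_i,x)-b_i\},\qquad \theta^*=\inf_x\theta(x).$$

The exact polynomial algorithm of [1] concerns the case $k=1$. It rests on the fact that $O(L)$ digits are then enough: an inconsistent system has $\theta^*\geqslant2^{-O(L)}$, and a consistent one has a rational solution with $O(L)$-digit coordinates. For $k\geqslant2$ we ask how many digits are needed

a) to distinguish the error of an inconsistent system from zero;

b) to write a rational solution of a strictly consistent system;

c) to write a proof of inconsistency of the form

$$-1\equiv\sum_{S\subseteq\{1,\ldots,k\}}\sigma_S(x)\prod_{j\in S}(-f_j(x)),\tag{2}$$

where $m=0$ and the $\sigma_S$ are sums of squares of polynomials of any degree.

**Theorem 1**

For each $k\geqslant2$ there are constants $c_k>0$ and $n_k$ with the following property. Let $n_k\leqslant n\leqslant L$ and $T=c_kn^{k-1}L$. There are two systems $P^+$, $P^-$ of the form (1), with positive definite $C_j$, $m=0$, at most $n$ variables and length at most $L$, such that

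a) $P^+$ is inconsistent, and $0<\theta^*\leqslant2^{-T}$;

b) $P^-$ can be satisfied strictly, but each of its rational solutions has a coordinate with denominator at least $2^T$;

c) in every identity (2) for $P^+$, the moduli of the coefficients of the $\sigma_S$ have sum at least $2^T$.

**Theorem 2**

Let $k\geqslant2$ be fixed and $m$ arbitrary. If (1) is inconsistent, then $\theta^*\geqslant2^{-O(n^{k-1}L)}$. If (1) has a solution at which all $f_j<0$, then it has a rational solution whose numerators and denominators have $O(n^{k-1}L)$ digits.

The answer to a) and b) is therefore $\Theta(n^{k-1}L)$, or $\Theta(L^k)$ in terms of the length alone. Any algorithm that prints in binary a rational common point of $k$ ellipsoids with intersecting interiors needs time $\Omega(L^k)$. So no bound $c(k)L^{O(1)}$ is possible for this task. If zero entries are also charged to the input, the choice $n\approx\sqrt L$ still gives $\Omega(L^{(k+1)/2})$. We do not claim a time bound for algorithms that only answer "yes" or "no". Section 7 treats growing $k$, with small coefficients and ellipsoids that are nearly balls.

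Polynomial algorithms for a fixed number of quadratic constraints were developed in [2–4], and digit bounds of the form $n^{O(k)}L$ appear in [3]. The lower bounds known to us for convex systems come from Khachiyan's chain $x_{j+1}\geqslant x_j^2$ and its variants (see [5, 6]). These give about $2^kL$ digits, which is linear in $L$ for fixed $k$. A quadratic number of digits was obtained in [7] for a different problem, the separation of the eigenvalues of a non-symmetric matrix.

One cannot simply replace the square in Khachiyan's chain by a large power. Convex quadratic systems satisfy an error bound whose exponent is bounded below in terms of the number of inequalities alone [8]. We instead raise the *Lagrange multipliers* to large powers, one after another. This is done with orthogonal matrices, so that the values of all the quadratic forms involved remain known exactly and can be cancelled. We use the classical Clifford matrices and a recursion due to Grover [9].

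**1.** Let $r\geqslant1$, $D=2^{r+2}$ and $N=3^\nu\geqslant3$. We write $E$ for identity matrices and $|\cdot|$ for the Euclidean norm. Starting from the $1\times1$ matrix $\Gamma_0=0$, put

$$\Gamma_r(u_1,\ldots,u_r)=\begin{pmatrix}u_1E&\Gamma_{r-1}(u_2,\ldots,u_r)\\ \Gamma_{r-1}(u_2,\ldots,u_r)&-u_1E\end{pmatrix}.$$

For $i=1,\ldots,r$, let $U_i(u)$ be the $D\times D$ matrix obtained from $\Gamma_r(u)\otimes E_4$ by interchanging $u_1$ and $u_i$. It is symmetric and linear in $u$, say $U_i(u)=\sum_lu_lU_{il}$ with integer matrices $U_{il}$. If $\Pi$ is the projection onto the first $D/2$ coordinates, then

$$U_i(u)^2=|u|^2E,\qquad (U_i(u)z,U_{il}z)=u_l|z|^2,\qquad \Pi U_i(u)\Pi=u_i\Pi.\tag{3}$$

The first equation follows by induction on $r$, the second by polarizing the first, and the third from the definition.

**Lemma 1**

There are orthogonal matrices $O_1,\ldots,O_N$, with all $2O_j$ integer, such that for every $i$ and $u$

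$$\Pi\,O_NU_i(u)\cdots O_2U_i(u)\,O_1U_i(u)\,\Pi=u_i^N\,\Pi.$$

*Proof.* This is a real form of the recursion in [9]. Let

$$J=E_{D/4}\otimes\frac12\begin{pmatrix}1&-1&-1&-1\\1&1&-1&1\\1&1&1&-1\\1&-1&1&1\end{pmatrix}.$$

The matrix $J$ is orthogonal, satisfies $J+J^T=E$, and commutes with $\Pi$ and $U_i(u)$. Hence $G=J\Pi+(E-\Pi)=E-J^T\Pi$ is orthogonal, and $G^T=E-J\Pi$. Define

$$W_0=U_i(u),\qquad W_{s+1}=W_sGW_s^TG^TW_s.$$

Each $W=W_s$ commutes with $J$, and $WW^T=W^TW=\kappa E$ for some scalar $\kappa$. Therefore

$$W_{s+1}=\kappa W-\kappa J\Pi W-\kappa J^TW\Pi+W\Pi W^T\Pi W.$$

If $\Pi W\Pi=a\Pi$, it follows that

$$\Pi W_{s+1}\Pi=\kappa a(E-J-J^T)\Pi+a^3\Pi=a^3\Pi.$$

By (3), $\Pi W_\nu\Pi=u_i^N\Pi$. Since $U_i(u)$ is symmetric, $W_\nu$ consists of $N$ factors $U_i(u)$ separated by factors $G$ or $G^T$, in an order independent of $i$ and $u$. These separating factors, together with $O_N=E$, are the required matrices.

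**2.** Fix an integer $q\geqslant2$ and put

$$\delta=1/q,\qquad h=1/(1-\delta^2),\qquad \omega_0=\cdots=\omega_{N-2}=1,\qquad\omega_{N-1}=h.$$

The last weight replaces the tail of a geometric series, so that

$$\sum_{j=0}^{N-1}\omega_j\delta^{2j}=h.\tag{4}$$

A *block* is a collection $\zeta=(w,z)$ consisting of a vector $w\in R^r$ and vectors $z_{ij}\in R^D$, $1\leqslant i\leqslant r$, $1\leqslant j\leqslant N$. We abbreviate $z_{i0}=(w,0,\ldots,0)\in R^D$; this vector is fixed by $\Pi$. The first coordinate of $z_{iN}$ is called the $i$-th *output* and is denoted by $y_i$. The map

$$p(w)=(w_1^2-w_2^2-\cdots-w_r^2,\ 2w_1w_2,\ \ldots,\ 2w_1w_r)$$

satisfies $|p(w)|=|w|^2$. With a block we associate the $r+1$ quadratic forms

$$H=|z|^2+\frac{\delta^4}{1-\delta^4}\sum_{i=1}^r\left(|z_{i,N-1}|^2+|z_{iN}|^2\right)-r\delta^2h|w|^2,$$

$$g_l=\sum_{i=1}^r\sum_{j=0}^{N-1}\omega_j\,(z_{i,j+1},\,O_{j+1}U_{il}z_{ij})-r\delta h\,p_l(w),\qquad l=1,\ldots,r.$$

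Here $|z|^2$ is the sum of the $|z_{ij}|^2$ with $j\geqslant1$. Since the $O_{j+1}U_{il}$ are orthogonal and $\delta\leqslant1/2$,

$$\bigl|H-|z|^2\bigr|\leqslant2r\delta^2|\zeta|^2,\qquad |g_l|\leqslant rh(1+\delta)|\zeta|^2\leqslant2r|\zeta|^2.\tag{5}$$

**Lemma 2**

Take any $w\ne0$, and define $u$ and $z$ by

$$u=\delta\,p(w)/|w|^2,\qquad z_{i,j+1}=O_{j+1}U_i(u)z_{ij}.\tag{6}$$

At the point $\zeta=(w,z)$ we have $y_i=u_i^Nw_1$, $|z_{ij}|=\delta^j|w|$ and $H=g_1=\cdots=g_r=0$. Moreover, with $u$ held fixed, the form

$$H-\frac2{1+\delta^2}\sum_lu_lg_l$$

has zero gradient at this point.

*Proof.* We have $|u|=\delta$, so the first two statements follow from Lemma 1 and (3). By (3) and (4), the double sum in $g_l$ equals

$$u_l\sum_{i,j}\omega_j|z_{ij}|^2=rh\,u_l|w|^2=r\delta h\,p_l(w).$$

Thus $g_l=0$.

For any fixed $u$ with $|u|=\delta$, the following is an identity in the variables of the block:

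$$(1+\delta^2)H-2\sum_lu_lg_l=\sum_{i=1}^r\sum_{j=0}^{N-1}\omega_j|z_{i,j+1}-O_{j+1}U_i(u)z_{ij}|^2-2r\delta h\left[\delta|w|^2-(u,p(w))\right].\tag{7}$$

Indeed, expand the squares using $|U_i(u)z|=\delta|z|$. The terms linear in $u$ agree by the definition of $g_l$. On the right, $|z_{ij}|^2$ has coefficient $1+\delta^2$ for $1\leqslant j\leqslant N-2$, and coefficient $h=(1+\delta^2)/(1-\delta^4)$ for $j=N-1,N$. The coefficient of $|w|^2$ is $r\delta^2(1-2h)=-(1+\delta^2)r\delta^2h$. These are the coefficients of $(1+\delta^2)H$.

The double sum in (7) is a non-negative form. So is the square bracket, since $|p(w)|=|w|^2$. Both vanish at the point (6), and hence both have zero gradient there. So the left side has zero value and zero gradient. As all $g_l=0$, we also get $H=0$, which completes the proof.

**3.** We now connect $\beta$ blocks, where $r\geqslant2$ if $\beta>1$, and put $k=\beta r+1$. Theorem 1 needs only $\beta=1$. Choose integers

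$$K\geqslant24k^2,\qquad q>2kK.\tag{8}$$

In each block we replace $w$ by new variables $v\in R^r$, putting

$$w_1=v_1,\qquad w_{i+1}=v_{i+1}+y_i,\qquad i=1,\ldots,r-1.\tag{9}$$

There is one exception. In every block after the first, the term $y_1$ in the formula for $w_2$ is replaced by the output $y_r$ of the preceding block. The output $y_r$ of the last block is denoted by $y$.

Let $x$ consist of all the $v$ and $z$. It has $\beta r(1+DN)$ coordinates. No output is used twice in (9), so the sum of $|\zeta|^2$ over the blocks is at most $3|x|^2$.

List the forms $g_l$ of all the blocks as $g_1,\ldots,g_{k-1}$, and set

$$g_k=-(g_1+\cdots+g_{k-1}),\qquad g_0=\sum_{\text{blocks}}\left[H+(v_1-1)^2+v_2^2+\cdots+v_r^2\right],$$

$$F_j=Kg_0+2g_j,\qquad f_j^\pm=F_j\pm y^2,\qquad j=1,\ldots,k.$$

By (5), $|g_j|\leqslant6r^2|x|^2$ for $1\leqslant j\leqslant k$, and the quadratic part of $g_0$ differs from $|x|^2$ by at most $6r\delta^2|x|^2$. By (8), $6rK\delta^2+12r^2+1\leqslant12k^2$. This gives the first property of the construction.

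**Assertion 1**

The quadratic parts of the $F_j$ and $f_j^\pm$ lie between $(K-12k^2)|x|^2$ and $(K+12k^2)|x|^2$. In particular, all these functions are strictly convex.

We next find a common zero of the $F_j$. In each block take $w_1=1$ and arbitrary $w_2,\ldots,w_r\in[0,\delta]$, and define $u$ and $z$ by (6). Since $1\leqslant|w|^2<2$, we have

$$0<u_1\leqslant\delta,\qquad \delta w_i\leqslant u_i\leqslant w_i\quad(i\geqslant2).\tag{10}$$

So all the outputs $y_i=u_i^N$ lie in $[0,\delta]$. Replacing each $w_i$, $i\geqslant2$, by the output assigned to it in (9) defines a continuous map of the cube $[0,\delta]^{\beta(r-1)}$ into itself. By Brouwer's theorem it has a fixed point (for $r=1$ there is nothing to choose).

We obtain a point $x^*$ at which every block satisfies (6) and has $v=(1,0,\ldots,0)$. The coordinates of $x^*$ are at most 1 in modulus.

Let $\tau$ be the value of $y$ at $x^*$. The connections lead from $u_1$ in the first block to $y$ through $r+(\beta-1)(r-1)=k-\beta$ raisings to the power $N$. By (10),

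$$0<\tau\leqslant q^{-N^{k-\beta}}.\tag{11}$$

By Lemma 2, $F_j(x^*)=0$ for all $j$. List the coordinates of the vectors $u$ of all the blocks in the same order as the $g_j$, and put

$$\mu_j=-\frac{Ku_j}{1+\delta^2}\quad(j<k),\qquad\mu_k=0,\qquad\lambda_j=\mu_j+\frac1k\Bigl(1-\sum_l\mu_l\Bigr).$$

The $\lambda_j$ have sum 1. They are positive, since $|\mu_j|<1/(2k)$ by (8). As $g_1+\cdots+g_k=0$,

$$\sum_j\lambda_jF_j=K\Bigl[g_0-\frac2{1+\delta^2}\sum_{j<k}u_jg_j\Bigr].$$

By Lemma 2 this function has zero value and zero gradient at $x^*$. Assertion 1 bounds its quadratic part from below, and $K-12k^2\geqslant16$. Consequently

$$\max_jF_j(x)\geqslant16|x-x^*|^2\geqslant16(y-\tau)^2.\tag{12}$$

It follows that $\max_jf_j^+\geqslant16(y-\tau)^2+y^2\geqslant16\tau^2/17$ everywhere. If instead all $f_j^-(x)\leqslant0$, then (12) gives $|y-\tau|\leqslant|y|/4$. We have established the following.

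**Assertion 2**

The system $f_j^+\leqslant0$, $j=1,\ldots,k$, is inconsistent. All $f_j^+(x^*)=\tau^2$, and $16\tau^2/17\leqslant\theta^*\leqslant\tau^2$.

**Assertion 3**

The system $f_j^-\leqslant0$, $j=1,\ldots,k$, holds strictly at $x^*$. Every solution satisfies $4\tau/5\leqslant y\leqslant4\tau/3$.

**4.** We prove Theorem 1. Take $\beta=1$, $r=k-1$ and $K=24k^2$. In this section constants depend only on $k$.

The coefficients have to be made integer. Multiplying by a common denominator would repeat a long number $N$ times, so we rescale a few variables instead. Call the coordinates of $v$, $z_{i,N-1}$ and $z_{iN}$ *boundary variables*. The definitions of $H$ and $g_l$ show three things:

- only $O(1)$ monomials of $f_j^\pm$ contain a boundary variable;
- a coefficient depends on $q$ only if its monomial is a product of two boundary variables, and every coefficient becomes an integer on multiplication by $M=q^4-1$;
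- the other $O(N)$ monomials have integer coefficients of size $O(1)$, because the factor 2 in $F_j$ clears the halves in the matrices $O_j$.

Substitute $M\xi$ for every boundary variable $\xi$. The resulting systems $P^\pm$ have integer data, positive definite matrices, and length at most $a_k(N+\log_2q)$ for some constant $a_k$. The values of the functions at corresponding points are unchanged. The point corresponding to $x^*$, which we again call $x^*$, still has coordinates at most 1 in modulus.

Given $n\leqslant L$, let $N$ be the largest power of 3 with $r(1+DN)\leqslant n$ and $2a_kN\leqslant n$. Let $q=2^{\lfloor L/(2a_k)\rfloor}$. For sufficiently large $n$ we have $N\geqslant3$, condition (8) holds, and the length is at most $L$. By (11),

$$\log_2(1/\tau)\geqslant N^{k-1}\log_2q\geqslant c_kn^{k-1}L=T.$$

Part a) is now Assertion 2.

By Assertion 3, the rescaled coordinate $y$ of any solution of $P^-$ lies in $(0,4\tau/(3M)]\subset(0,\tau]$. A rational number in this interval has denominator at least $1/\tau$. This gives b).

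For c), evaluate (2) at $x^*$. Since $\sigma_S(x^*)\geqslant0$ and $f_j^+(x^*)=\tau^2<1$, we get

$$1\leqslant\tau^2\sum_{S\ne\varnothing}\sigma_S(x^*).$$

Each $\sigma_S(x^*)$ is at most the sum of the moduli of the coefficients of $\sigma_S$. This completes the proof of Theorem 1.

**5.** We turn to the upper bounds. Let $X$ be the polyhedron defined by the linear inequalities in (1). Constants depend only on $k$ unless stated otherwise.

We use Hoffman's bound in the following form (see [10], Chapter 10). Let $B$ be an integer matrix with $s$ columns whose minors are at most $\Delta$ in modulus, and let $Bx\leqslant c$ be consistent, with $c$ real. A point that violates each inequality by at most $t$ is then within $s\Delta t$ of a solution, in the maximum norm. In particular, applying this to the origin gives a short solution. All the matrices to which we apply it have $s\Delta\leqslant2^{O(L)}$, since a determinant is at most the product of the $\ell_1$-norms of its rows.

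We first check that the *radius* bound of [1], unlike its error bound, keeps its order for fixed $k$. The argument by recession directions is standard (compare [11]).

**Lemma 3**

Let $|t|\leqslant1$ and $0\leqslant t'\leqslant1$. If the system $f_j(x)\leqslant t$, $(A_i,x)\leqslant b_i+t'$ is consistent, it has a solution with $|x|\leqslant2^{O(L)}$.

*Proof.* We use induction on $k$, the case $k=0$ being Hoffman's bound. Consider the cone of vectors $\rho$ with $A\rho\leqslant0$ and with $C_j\rho=0$, $(d_j,\rho)\leqslant0$ for all $j$.

Suppose that $(d_j,\rho)<0$ for some $j$ and some $\rho$ in the cone. We may take $(d_j,\rho)\leqslant-1$ and $|\rho|\leqslant2^{O(L)}$. Delete the $j$-th inequality and take a short solution $x$ of the rest. Then $x+|f_j(x)-t|\rho$ is a short solution of the whole system.

Otherwise $d=\sum_jd_j$ is orthogonal to the cone. By Farkas' lemma,

$$-d=\sum_jC_j\xi_j+\sum_j\alpha_jd_j+A^T\mu,\qquad\alpha,\mu\geqslant0,$$

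and the $\xi_j$, $\alpha$, $\mu$ can be chosen of norm at most $2^{O(L)}$. Let $x$ be any solution and $s=\sum_j(x,C_jx)$. We have $(d_j,x)\leqslant t-e_j$ and $|C_jx|^2\leqslant2^Ls$. Hence

$$-(d,x)\leqslant2^{O(L)}(1+\sqrt s),\qquad s/2\leqslant kt-\sum_je_j-(d,x).$$

So $s$, the $|C_jx|$ and $-(d,x)$ are at most $2^{O(L)}$. Together with the upper bounds on the $(d_j,x)$, this also bounds each $|(d_j,x)|$ by $2^{O(L)}$. The consistent linear system

$$C_jx'=C_jx,\qquad(d_j,x')=(d_j,x),\qquad(A_i,x')\leqslant b_i+t'$$

therefore has a solution with $|x'|\leqslant2^{O(L)}$. For it, $f_j(x')=f_j(x)$ for all $j$, as required.

**6.** For $X\ne\varnothing$ put $\gamma=\inf_{x\in X}\max_jf_j(x)$. We bound $\gamma$ by eliminating the multipliers with a perturbed Macaulay determinant, as in [12].

**Lemma 4**

If $\gamma$ is finite and non-zero, then

$$\log_2(1/|\gamma|)\leqslant c\,(kn+1)^{k-1}L\log_2(k+1),$$

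where $c$ is an absolute constant.

*Proof.* For $\varepsilon>0$ let $\gamma_\varepsilon$ be the minimum of $\max_jf_j(x)+\varepsilon|x|^2/2$ on $X$. Then $\gamma_\varepsilon\to\gamma$ as $\varepsilon\to0$. Let $I$ index a maximal linearly independent set of rows $A_i$ active at the minimizer. By convexity, $\gamma_\varepsilon$ is also the minimum on the affine space $A_Ix=b_I$. We keep a sequence $\varepsilon\to0$ along which $I$ does not change.

Write $C=\sum\lambda_j(C_j+\varepsilon E)$, $d=\sum\lambda_jd_j$ and $e=\sum\lambda_je_j$. Let $\Lambda$ be the simplex $\lambda\geqslant0$, $\sum\lambda_j=1$. Lagrange duality and the Schur complement formula give $\gamma_\varepsilon=\max_\Lambda\Phi/\Psi$, where

$$\Phi=\det\begin{pmatrix}C&A_I^T&d\\A_I&0&-b_I\\d^T&-b_I^T&2e\end{pmatrix},\qquad\Psi=2\det\begin{pmatrix}C&A_I^T\\A_I&0\end{pmatrix}.$$

Here $\Psi\ne0$ on $\Lambda$. These determinants are forms in $\lambda$ of degrees $n-|I|+1$ and $n-|I|$. Multiplying them by powers of $\sum\lambda_j$, we make both degrees equal to $n+1$.

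Let $\|\cdot\|_1$ denote the sum of the moduli of the coefficients of a polynomial in all its variables, including $\varepsilon$. This norm is submultiplicative. Each entry of the data occurs at most twice in each determinant, so the bound by row sums gives

$$\log_2(\|\Phi\|_1+\|\Psi\|_1)\leqslant c'L\log_2(k+1)\tag{13}$$

with $c'$ absolute.

For $\eta>0$ let

$$t=t(\varepsilon,\eta)=\max_\Lambda\frac{\Phi+\eta\sum_j\lambda_j^{n+1}/(n+1)}{\Psi}.$$

This tends to $\gamma_\varepsilon$ as $\eta\to0$. Let $S$ be the support of a maximizer. Passing to subsequences, first in $\eta$ for each $\varepsilon$ and then in $\varepsilon$, we may assume that $S$ is fixed. Set $\lambda_j=0$ for $j\notin S$. The fraction is homogeneous of degree zero, so at the maximizer

$$\eta\lambda_j^n+\partial\Phi/\partial\lambda_j-t\,\partial\Psi/\partial\lambda_j=0,\qquad j\in S.\tag{14}$$

Every monomial of degree $|S|(n-1)+1$ in the $\lambda_j$, $j\in S$, is divisible by some $\lambda_j^n$. For each monomial choose one such $j$, and multiply equation (14) by the quotient. We obtain a square linear system in these monomials, of order at most $(kn+1)^{k-1}$, with a non-zero solution. Its matrix is $\eta E+B(\varepsilon,t)$, where the entries of $B$ are integer polynomials.

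The determinant $\Delta(\varepsilon,\eta,t)$ of this matrix is monic in $\eta$, and so is not the zero polynomial. It vanishes at all the triples under consideration. By (13) and the bound by row sums,

$$\log_2\|\Delta\|_1\leqslant c\,(kn+1)^{k-1}L\log_2(k+1).$$

Divide $\Delta$ by the highest power of $\eta$ that divides it, and let $\eta\to0$. Then do the same with $\varepsilon$. There remains a non-zero integer polynomial in $t$ with the root $\gamma$, whose coefficients are among those of $\Delta$. A non-zero root of such a polynomial has modulus at least $1/\|\Delta\|_1$, and the lemma follows.

We now prove Theorem 2. Suppose first that (1) is inconsistent. If $X$ is empty, the least $t$ for which the inequalities $(A_i,x)\leqslant b_i+t$ are consistent is a positive rational number with denominator at most $2^{O(L)}$. This bounds $\theta^*$ from below.

If $X$ is not empty, then $\gamma>0$. Otherwise Lemma 3, with $t'=0$ and $t\to+0$, would give a solution of (1) by compactness. Suppose that some point has error at most $t\leqslant1$. By Lemma 3 there is such a point of norm at most $2^{O(L)}$. By Hoffman's bound it lies within $2^{O(L)}t$ of a point $x'\in X$. The gradients of the $f_j$ between these points have norm at most $2^{O(L)}$, so

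$$\gamma\leqslant\max_jf_j(x')\leqslant2^{O(L)}t.$$

Lemma 4 now gives $\theta^*\geqslant2^{-O(n^{k-1}L)}$.

Suppose next that all $f_j<0$ at some point of $X$. Then $-\infty\leqslant\gamma<0$. By Lemmas 3 and 4 there is a point $x\in X$, lying in a cube with centre 0 and integer half-side $2^{O(L)}$, at which all $f_j\leqslant-2^{-O(n^{k-1}L)}$.

Write $x$ as a convex combination of at most $n+1$ vertices of the intersection of $X$ with this cube. The coordinates of each vertex have a common denominator at most $2^{O(L)}$. Round the weights to $O(n^{k-1}L)$ binary places, keeping them non-negative and with sum 1. The new point lies in $X$ and in the cube, and all the $f_j$ remain negative. Its common denominator has $O(nL+n^{k-1}L)$ digits. Since $k\geqslant2$, this proves Theorem 2.

**7.** The same construction applies when $k$ grows, and needs neither long coefficients nor elongated ellipsoids.

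**Theorem 3**

Let $k\geqslant3$ and $n\geqslant51k$. There is an inconsistent system (1) with $m=0$ and at most $n$ variables for which

$$\log_2(1/\theta^*)\geqslant\left(\frac n{51k}\right)^{k/2}.$$

Its coefficients are bounded by a fixed polynomial in $k$, and its matrices $C_j$ are positive definite with condition number at most $1+1/k$.

If $k\to\infty$ and $k=n^{o(1)}$, the right side can be replaced by $n^{(1-o(1))k}$. In this range, every inconsistent system (1) with $m=0$, at most $n$ variables and $L\leqslant n^{O(1)}$ satisfies $\log_2(1/\theta^*)\leqslant n^{(1+o(1))k}$.

*Proof.* For $2\leqslant r<k$ take

$$\beta=\lfloor(k-1)/r\rfloor,\qquad K=48k^3,\qquad q=2kK+1.$$

Section 3 gives $\beta r+1\leqslant k$ inequalities $f_j^+\leqslant0$. Repeat one of them to bring their number to $k$, and multiply them all by $q^4-1$. The coefficients are then integers bounded by a fixed polynomial in $k$. By Assertion 1 the condition numbers are at most $(4k+1)/(4k-1)\leqslant1+1/k$. Assertion 2 and (11) give $0<\theta^*\leqslant q^4\tau^2$, and hence

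$$\log_2(1/\theta^*)\geqslant N^{\beta(r-1)+1}.$$

For $r=2$ there are at most $17kN$ variables, and $\beta+1\geqslant k/2$. Taking for $N$ the largest power of 3 not exceeding $n/(17k)$ gives the first bound.

For $r=\lfloor\log_2k\rfloor$ there are at most $5k^2N$ variables. If $k\to\infty$ and $k=n^{o(1)}$, we can take $N=n^{1-o(1)}$, while $\beta(r-1)+1=(1-o(1))k$. This gives the second bound.

Finally, an inconsistent system with $m=0$ has $\theta^*=\gamma>0$, as shown in Section 6. The last statement therefore follows from Lemma 4, whose constant is absolute.
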